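# Dimension reduction for regression without a true model: the minimax cost of unknown features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X,Y)$ have an arbitrary distribution with $|Y|\le1$. We study how closely an estimate can approach the smallest quadratic risk among the predictors $f\circ\varphi$, where $f$ lies in a Lipschitz ball on $[-1,1]^d$ and $\varphi$ lies in a class $\mathscr F$ with sup-norm entropy $O(\varepsilon^{-\beta})$. For $d\ge3$, we construct an estimate whose expected excess risk is at most of order
$$n^{-2/(2d-1)}+n^{-3/(2d+\beta)}+n^{-1/\beta}.$$
We prove that this is the minimax rate when $\mathscr F$ is a Hölder ball of order $\alpha>2$ on $[0,1]^p$, with $p\ge d$ and $\beta=p/\alpha$. For these classes, not knowing $\varphi$ is free exactly when $\beta\le d-3/2$, and the usual chaining bound is optimal exactly when $\beta\ge d$. For the same Hölder features, we determine the minimax rate up to logarithms for links of every smoothness and every $d\le p$, whether or not the law of $X$ is known.

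**Index Terms** — Dimension reduction, regression, misspecified model, minimax regret, composite functions.

**AMS Classification** – 62G08, 62C20, 62H12.

## 1 Introduction

Regression aims at predicting a real response $Y$ from a predictor $X$. The quality of a rule $g$ is measured by its risk
$$R(g):=\mathbb E(Y-g(X))^2,$$
which is minimized by the regression function $r$. If $X$ is $p$-dimensional and $r$ is only known to be Lipschitz, the optimal squared error from $n$ observations is of order $n^{-2/(2+p)}$ (see Györfi et al, 2002). Dimension reduction replaces $X$ by a few features $\varphi(X)\in\mathbb R^d$ and uses rules of the form $f\circ\varphi$.

Linear features are the subject of sufficient dimension reduction (Li, 1991; Cook and Li, 2002; Cadre and Dong, 2010). Paris (2012) allowed a general class $\mathscr F$ of features, with entropy $O(\varepsilon^{-\beta})$. Assuming that $r=f\circ\varphi$ with $f$ Lipschitz, and under some further conditions, he obtained the rate $n^{-2/(2+d)}$ for $\beta<d-2$. This rate is now known to hold for all $\beta\le d$. For composite models we refer to Juditsky et al (2009), Baraud and Birgé (2014), Schmidt-Hieber (2020) and Wu and Maggioni (2026).

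These rates require the model to be true, or nearly so. Oracle inequalities such as those of Baraud and Birgé (2014) allow an approximation error, but multiply it by a constant larger than one. Yet a small $d$ is often chosen in the knowledge that some information will be lost. The natural goal is then to predict as well as the best $d$-dimensional reduction. For a model $\mathscr M$, the difficulty of this task is the *minimax regret*
$$V_n(\mathscr M):=\inf_{\hat r}\sup_P\Big\{\mathbb E R(\hat r)-\inf_{m\in\mathscr M}R(m)\Big\},\tag{1.1}$$
where $P$ ranges over all distributions of $(X,Y)$ with $|Y|\le1$.

The closest earlier results are those of Rakhlin et al (2017). For any bounded model with entropy $O(\varepsilon^{-\gamma})$, $\gamma>2$, their Theorem 2 gives the rate $n^{-2/(2+\gamma)}$ when the model is true, and the chaining bound $V_n=O(n^{-1/\gamma})$ in general. Their Theorem 7 exhibits a model with $V_n\ge cn^{-1/(\gamma-1)}$. For Lipschitz links one has $\gamma=d\vee\beta$. These bounds do not match, and for $\beta\le d$ they do not involve the feature class.

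Our purpose is to find what the feature class costs. For Lipschitz links and $d\ge3$, we prove that $V_n(\mathscr M)$ is at most of order
$$\begin{cases}n^{-2/(2d-1)}&\text{if }\beta\le d-3/2,\\ n^{-3/(2d+\beta)}&\text{if }d-3/2\le\beta\le d,\\ n^{-1/\beta}&\text{if }\beta\ge d.\end{cases}\tag{1.2}$$
We prove matching lower bounds for Hölder features of any order $\alpha>2$ on $[0,1]^p$, $p\ge d$. The first line is the rate for a known feature map and serves as a benchmark. The main contribution lies in the other two lines, and in their extension to links of every smoothness (Theorem 4.1).

The mechanism is as follows. A function of the model can lower its risk by oscillating slightly on cells too numerous to be estimated. An estimate can recover the same gain from the few cells it has seen, since it is not restricted to small oscillations. This resembles the use of memorization in weak learning (Goldman et al, 1995). When $\varphi$ is unknown the cells are unknown too, and the gain must pay for finding them, which gives the second line of (1.2). The third line comes from a random smooth feature whose values modulo a small period look like pure noise, so that nothing can be memorized.

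Section 2 defines the model. Section 3 presents the estimate and its risk over a general class. Section 4 gives the optimal rates for smooth features, and Section 5 discusses examples. The main proofs are in Section 6, and the lemmas they use are in Section 7.

## 2 Model and tools

Let $(X,Y)$ take values in $\mathscr X\times\mathbb R$, where $\mathscr X$ is a measurable space, and let $\mu$ be the law of $X$. We make a single assumption on the distribution.

**Assumption (A1)** – *$|Y|\le1$ almost surely.*

For $s>0$, let $\underline s$ be the largest integer strictly smaller than $s$. For a function $g$ on a cube, set
$$\|g\|_s:=\max_{|\nu|\le\underline s}\|\partial^\nu g\|_\infty+\max_{|\nu|=\underline s}\ \sup_{u\ne u'}\frac{|\partial^\nu g(u)-\partial^\nu g(u')|}{\|u-u'\|^{s-\underline s}}.$$
In dimension $k$, the unit ball of this norm has sup-norm entropy $O(\varepsilon^{-k/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). We also use the elementary fact that, for $0<\rho\le1$,
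$$\|\partial^\nu g\|_\infty\le M\rho^{-|\nu|}\ \text{ for all }|\nu|\le\underline s+1\quad\Longrightarrow\quad\|g\|_s\le CM\rho^{-s}.\tag{2.1}$$

Let $\mathscr L_s$ be the set of links $f:[-1,1]^d\to\mathbb R$ with $\|f\|_s\le1$. The Lipschitz case is $s=1$. Given a class $\mathscr F$ of measurable maps $\mathscr X\to[-1,1]^d$, the model is
$$\mathscr M:=\mathscr L_s\circ\mathscr F=\{f\circ\varphi:f\in\mathscr L_s,\ \varphi\in\mathscr F\}.$$
The size of $\mathscr F$ is measured by its covering numbers.

**Assumption (A2)** – *There exist $A_0,\beta>0$ such that $\log\mathcal N(\mathscr F,\|.\|_\infty,\varepsilon)\le A_0\varepsilon^{-\beta}$ for all $0<\varepsilon\le1$.*

We treat two problems together, indexed by $q\in\{1,2\}$. The quantity $V_n^{(2)}:=V_n$ is defined by (1.1). The quantity $V_n^{(1)}\le V_n^{(2)}$ is defined in the same way, except that the estimate may depend on $\mu$. All rates are expressed through
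$$K_q(\gamma,\delta):=\max\Big\{1+\frac\gamma2,\ \ \gamma-\frac1q,\ \ \frac{q\gamma+\delta}{q+1}\Big\},\qquad\gamma\ge\delta\ge0.\tag{2.2}$$
Note that $K_q(\gamma,0)=\max\{1+\gamma/2,\gamma-1/q\}$ and $K_q(\gamma,\gamma)=\max\{1+\gamma/2,\gamma\}$. We call $(q,\gamma,\delta)$ *critical* if $\gamma=\delta=2$, or if $q=1$, $\gamma=4$ and $\delta\le2$.

Throughout, $c$ and $C$ are positive constants that depend only on $d,s,\beta,A_0$, and on $p,\alpha$ when these appear.

## 3 Estimation over a general class

We use three independent samples $\mathscr D_1,\mathscr D_2,\mathscr D_3$ of size $n$. Splitting a single sample in three only changes the constants.

A *frame* is a pair $(\Pi,w)$ made of a finite measurable partition $\Pi$ of $\mathscr X$ and a measurable function $w:\mathscr X\to[-1,1]$. A function is *carried by $(\Pi,w)$ with amplitude $A$* if it equals $w\sum_{U\in\Pi}c_U\mathbf 1_U$ with $|c_U|\le A$. A *scheme* consists of a finite set $\mathbf G$ of functions bounded by $2$ and of finitely many finite families $\mathbf A_\iota$, $\iota\in I$, of frames. The schemes we need are built in Section 6 and do not depend on the data.

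The first step corrects each $g\in\mathbf G$ along each frame. For $U\in\Pi$, let
$$\hat\nu_U:=\frac1n\sum_{(X_i,Y_i)\in\mathscr D_1}(Y_i-g(X_i))\,w(X_i)\mathbf 1_U(X_i).$$
If $q=1$, let $\omega_U:=1/\mu(U)$, with $\omega_U:=0$ on null cells. If $q=2$, let $\omega_U:=n/(n_U+1)$, where $n_U$ is the number of points of $\mathscr D_2$ in $U$. Set
$$\hat h[g,\Pi,w]:=w\sum_{U\in\Pi}\omega_U\hat\nu_U\mathbf 1_U.\tag{3.1}$$

The second step aggregates the following candidates, each truncated to $[-1,1]$:

- every $g\in\mathbf G$, with prior weight $1/(2|\mathbf G|)$;
- every $g+\lambda\hat h[g,\Pi,w]$ with $g\in\mathbf G$, $\iota\in I$, $(\Pi,w)\in\mathbf A_\iota$ and $\lambda\in\{0,1/n,\dots,1\}$, with prior weight $1/(2(n+1)|\mathbf G||I||\mathbf A_\iota|)$.

The estimate $\hat r$ is their progressive mixture on $\mathscr D_3$, as defined in Lemma 7.1.

**Theorem 3.1.** *Suppose that* (A1) *and* (A2) *hold and that $0<s\le1$. Let $\gamma:=(d\vee\beta)/s$ and $\delta:=\beta/s$. For $q\in\{1,2\}$ and $n\ge2$, there is a scheme such that, for every distribution,*
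$$\mathbb ER(\hat r)\le\inf_{m\in\mathscr M}R(m)+Cn^{-1/K_q(\gamma,\delta)},$$
*provided $(q,\gamma,\delta)$ is not critical. In the critical cases, the last term is multiplied by $\log^2n$.*

For $s=1$, $q=2$ and $d\ge3$, this is (1.2).

The dimension need not be chosen in advance. As in Paris (2012), let $\mathscr F$ now consist of maps into the unit Euclidean ball of $\mathbb R^p$. Let $R_\ell$ be the infimum of $R(f\circ\varphi)$ over all $f$ with $\|f\|_1\le1$ on this ball and all $\varphi\in\mathscr F$ whose range spans at most $\ell$ dimensions.

**Corollary 3.2.** *Under* (A1) *and* (A2)*, a single estimate, which does not use $\mu$, satisfies for every distribution and every $n\ge2$*
$$\mathbb ER(\hat r)\le\min_{1\le\ell\le p}\Big\{R_\ell+Cn^{-1/K_2(\ell\vee\beta,\,\beta)}\Big\}.$$
*If $\beta=2$, the remainders for $\ell\le2$ are multiplied by $\log^2n$.*

**Remark 3.3.** The estimate need not belong to $\mathscr M$. It ranges over nets of $\mathscr L_s$ and $\mathscr F$, and no computational efficiency is claimed.

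## 4 Optimal rates for smooth features

Let $\mathscr X=[0,1]^p$ with $p\ge d$, and let $\mathscr H_\alpha$ be the class of maps $\mathscr X\to[-1,1]^d$ whose coordinates satisfy $\|\varphi_i\|_\alpha\le1$. It satisfies (A2) with $\beta=p/\alpha$. For $\alpha>1$ it contains the projection $\pi(x):=(x_1,\dots,x_d)$.

**Theorem 4.1.** *Let $\alpha>2$, $s>0$, $1\le d\le p$ and $q\in\{1,2\}$. Set $\beta:=p/\alpha$ and*
$$\kappa:=\max\Big\{K_q\Big(\frac{d\vee\beta}s,\frac\beta s\Big),\ K_q(\beta,0)\Big\}.$$
*The following statements hold for all large $n$.*

(i) *We have*
$$c\,n^{-1/\kappa}\le V_n^{(q)}(\mathscr L_s\circ\mathscr H_\alpha)\le C\,n^{-1/\kappa}(\log n)^C.$$
*The logarithm can be removed if $s\le1$ and $(q,(d\vee\beta)/s,\beta/s)$ is not critical.*

(ii) *For the known feature map $\pi$, we have $V_n^{(q)}(\mathscr L_s\circ\{\pi\})\ge c\,n^{-1/K_q(d/s,0)}$.*

*For $q=1$, both lower bounds hold with $X$ uniform on $[0,1]^p$.*

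The lower bound for large feature classes rests on the next result. It implies that $ch^{-p}$ binary observations of the regression function $\mathbf 1_E\cos\Phi$ cannot be reliably told from pure noise.

**Proposition 4.2.** *Let $\alpha>2$. There is $t_0=t_0(p,\alpha)>0$ with the following property. For every $h=2^{-k}$, $k\ge1$, there exist a set $E\subset[0,1]^p$ of volume at least $1/2$ and a random function $\Phi$ such that $\|\Phi\|_\alpha\le Ch^{-\alpha}$, $\Phi(x)$ is uniform modulo $2\pi$ for each $x\in E$, and*
$$\mathbb E\exp\Big(t\,h^{-p}\int_E\cos\Phi\,\cos\Phi'\Big)\le2\qquad\text{for }0\le t\le t_0,$$
*where $\Phi'$ is an independent copy of $\Phi$.*

The loss of information when a random field is observed modulo a period was studied, for the Gaussian free field and by other methods, by Garban and Sepúlveda (2024).

**Remark 4.3.** The condition $\alpha>2$ is used in the lower bounds of (i). For $\alpha\le2$, Theorem 3.1 still applies, but we do not claim that it is sharp.

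## 5 Examples

### 5.1 Linear and polynomial features

Let $\mathscr F$ be a class of polynomial maps $[0,1]^p\to[-1,1]^d$ of bounded degree that contains $\pi$. Then (A2) holds for every $\beta>0$. Theorems 3.1 and 4.1(ii) give
$$V_n(\mathscr L_1\circ\mathscr F)\asymp n^{-2/(2+d)}+n^{-2/(2d-1)},$$
just as for $\mathscr F=\{\pi\}$. Such features are therefore free.

### 5.2 Smooth features and Lipschitz links

Let $\mathscr M=\mathscr L_1\circ\mathscr H_\alpha$ with $\alpha>2$. For $d\ge3$, the exact order of $V_n(\mathscr M)$ is (1.2). For instance, take $d=4$, $p=12$ and $\alpha=4$. The regret is of order $n^{-3/11}$. It lies strictly between the rate $n^{-2/7}$ for a known feature map and the chaining bound $n^{-1/4}$. If the model were true, the rate would be $n^{-1/3}$ whether or not the features were known.

If $\mu$ is known and $d\ge5$, then
$$V_n^{(1)}(\mathscr M)\asymp n^{-1/(d-1)}+n^{-2/(d+\beta)}+n^{-1/\beta}.$$
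The features are then free exactly when $\beta\le d-2$. Up to the endpoint, this is the entropy condition of Paris (2012). That condition is unnecessary for a true model, but it is the exact threshold here.

### 5.3 One feature and smoother links

Let $d=1$, $\alpha>2$ and $\beta=p/\alpha\ge3$. The models $\mathscr L_s\circ\mathscr H_\alpha$, $s\ge1$, all have entropy exponent $\beta$. Nevertheless, Theorem 4.1 with $q=2$ gives $\kappa=\max\{\beta/s,\ \beta-1/2\}$. As $s$ varies, $\kappa$ takes every value in $[\beta-1/2,\beta]$. So entropy does not determine the regret, even among models with one smooth feature.

## 6 Proofs

Since risks are bounded, we may assume throughout that $n$ is large.

### 6.1 Proof of Theorem 3.1

We begin with a bound for an arbitrary scheme. Fix $\kappa>1$ and let $\psi:=n^{-1/\kappa}$. For $A>0$, define
$$e(A;\gamma,\delta):=A\big\{b^{1/2}+b^{1/4}(z+z^q)^{1/4}\big\},\qquad b:=\psi+\frac{A^{-\delta}}n,\quad z:=\frac{A^{-\gamma}}n.$$

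**Proposition 6.1.** *Let $L\ge1$. Consider a scheme with $|I|\le n$ and numbers $A_\iota,\gamma_\iota,\delta_\iota$ such that:*

(a) *$\log|\mathbf G|\le Ln\psi$;*

(b) *$\log|\mathbf A_\iota|\le LA_\iota^{-\delta_\iota}$, and the frames of $\mathbf A_\iota$ have at most $LA_\iota^{-\gamma_\iota}$ cells;*

(c) *every $m\in\mathscr M$ satisfies $\|m-g-\sum_\iota h_\iota\|_\infty\le L\psi$ for some $g\in\mathbf G$ and some functions $h_\iota$, each carried by a frame of $\mathbf A_\iota$ with amplitude $LA_\iota$.*

*Then, with $\Sigma:=\psi^{-1}\sum_\iota e(A_\iota;\gamma_\iota,\delta_\iota)$ and $C$ depending only on $\kappa$,*
$$\mathbb ER(\hat r)-\inf_{\mathscr M}R\le CL^4(1+\Sigma^2)\psi.$$

**Proof of Proposition 6.1** – Fix $m\in\mathscr M$, and take $g$ and the frames $(\Pi_\iota,w_\iota)$ given by (c). Let
$$a_\iota:=\sum_{U\in\Pi_\iota}\big|\mathbb E(Y-g(X))w_\iota(X)\mathbf 1_U(X)\big|.$$
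Since $|Y-g(X)|\le3$,
$$R(g)-R(m)\le2\,\mathbb E(Y-g(X))(m-g)(X)\le6L\psi+2L\sum_\iota A_\iota a_\iota.\tag{6.1}$$
Let $\Gamma_\iota:=\Gamma(a_\iota,LA_\iota^{-\gamma_\iota})$ be the gain in Lemma 7.2, and define $u\ge0$ by
$$u\psi:=\max_\iota\big(\Gamma_\iota-8LA_\iota^{-\delta_\iota}/n\big)_+.$$
Apply Lemma 7.1 conditionally on $\mathscr D_1,\mathscr D_2$. Compare with $g$ if $u=0$, and otherwise with the correction of $g$ given by Lemma 7.2 for a maximizing $\iota$. Truncation does not increase the risk, and $\log n\le Cn\psi$. Hence
$$\mathbb ER(\hat r)\le R(g)+CL\psi-u\psi.\tag{6.2}$$
For every $\iota$, the definition of $u$ gives $\Gamma_\iota\le8L(1+u)(\psi+A_\iota^{-\delta_\iota}/n)$. Solving for $a_\iota$ yields
$$A_\iota a_\iota\le CL(1+u)^{1/2}e(A_\iota;\gamma_\iota,\delta_\iota).$$
By (6.1) and (6.2),
$$\mathbb ER(\hat r)-R(m)\le\psi\{CL+CL^2\Sigma(1+u)^{1/2}-u\}.$$
Maximizing over $u\ge0$ gives the result. □

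**Proof of Theorem 3.1** – Take $\kappa:=K_q(\gamma,\delta)$. Let $I=\{k_0+1,\dots,k_1\}$ be the set of integers $k$ with $\psi\le2^{-k}\le\sqrt\psi$, and let $A_k:=2^{-k}$.

Let $\rho_k:=2^{-k/s}$ and let $\mathbf F_k\subset\mathscr F$ be a $\rho_k$-net with $\log|\mathbf F_k|\le C2^{k\delta}$. Let $[\,\cdot\,]_k$ denote rounding to a grid of mesh $\rho_k$ in $[-1,1]^d$. To each pair $(\phi,\phi')\in\mathbf F_k\times\mathbf F_{k-1}$ with $\|\phi-\phi'\|_\infty\le2\rho_{k-1}$, associate the frame with $w=1$ whose cells are the level sets of $([\phi]_k,[\phi']_{k-1})$. These frames form $\mathbf A_k$. Once $[\phi]_k$ is fixed, $[\phi']_{k-1}$ takes at most $C$ values. There are thus at most $C2^{kd/s}\le C2^{k\gamma}$ cells, and (b) holds with $(\gamma_k,\delta_k)=(\gamma,\delta)$.

Let $\mathbf G$ consist of the functions $\tilde f([\phi]_{k_0})$, with $\phi\in\mathbf F_{k_0}$ and $\tilde f$ in a minimal $2^{-k_0}$-net of $\mathscr L_s$. Then $\log|\mathbf G|\le C\psi^{-\gamma/2}\le Cn\psi$, which is (a).

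Given $m=f\circ\varphi$, choose the nearest points $\varphi_k\in\mathbf F_k$ and $\tilde f$ in these nets. Set $m_{k_0}:=\tilde f([\varphi_{k_0}]_{k_0})\in\mathbf G$ and $m_k:=f([\varphi_k]_k)$ for $k\in I$. Since $s\le1$, we have $\|m-m_k\|_\infty\le C2^{-k}$. The function $h_k:=m_k-m_{k-1}$ is carried by the frame of $(\varphi_k,\varphi_{k-1})$ with amplitude $C2^{-k}$. This proves (c).

Proposition 6.1 therefore applies with $L=C$. By Lemma 7.3, $\Sigma\le C$ outside the critical cases, and $\Sigma\le C\log n$ always. □

### 6.2 Proof of Corollary 3.2

If the range of $\varphi$ spans at most $\ell$ dimensions, then $\varphi=OO^\top\varphi$ for a $p\times\ell$ matrix $O$ with orthonormal columns. Thus $f\circ\varphi=f'\circ(O^\top\varphi)$, where $f'\in\mathscr L_1$ is obtained by projecting onto the unit ball of $\mathbb R^\ell$ and then applying $f(O\,\cdot)$. The matrices $O$ have entropy $O(\log(2/\varepsilon))$, so the class of all maps $O^\top\varphi$ satisfies (A2).

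Apply Theorem 3.1 for each $\ell$, and aggregate the $p$ estimates on a fourth sample by Lemma 7.1. This adds at most $8(\log p)/n$ to the risk. □

### 6.3 Proof of the upper bound in Theorem 4.1

For $s\le1$, the bound is Theorem 3.1, because $K_q$ is nondecreasing in both arguments. Let $s>1$ and $\psi:=n^{-1/\kappa}$.

*Expansion.* Extend $f$ and $\varphi$ to functions with Hölder norms at most $C$, supported in a fixed cube (Stein, 1970, Chapter VI). Expand them in compactly supported wavelet bases of regularity larger than $s\vee\alpha$ (Meyer, 1992):
$$f=\sum_{j\ge0}f_j,\qquad\varphi=\sum_{k\ge0}\Delta_k.$$
Normalize the wavelets in the sup norm. Then $f_j$ has at most $C2^{dj}$ coefficients, of size at most $C2^{-sj}$. Likewise, $\Delta_k$ has at most $C2^{pk}$ coefficients, of size at most $C2^{-\alpha k}$. At any point, at most $C$ wavelets of a given level are nonzero. The derivatives of $f_j$ of order $\nu\le2$ are bounded by $C2^{(\nu-s)j}$.

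Keep the levels up to $\lceil\log_2n\rceil$, and round the coefficients toward zero to multiples of $1/n$. This changes $f\circ\varphi$ by at most $C(\log n)/n\le C\psi$ and leaves at most $Cn$ values for each coefficient. We keep the same notation for the modified functions.

Write $\varphi_k:=\Delta_0+\dots+\Delta_k$ and $j^*:=\lceil j/\alpha\rceil$. Telescoping twice gives $f\circ\varphi=\sum_j\sum_{j^*\le i\le k}T_{jik}$, where
$$T_{jik}:=\begin{cases}f_j(\varphi_{j^*})&\text{if }j^*=i=k,\\ \nabla f_j(\varphi_{j^*})\cdot\Delta_k&\text{if }j^*=i<k,\\ \{\nabla f_j(\varphi_i)-\nabla f_j(\varphi_{i-1})\}\cdot\Delta_k&\text{if }j^*<i<k,\\ f_j(\varphi_k)-f_j(\varphi_{k-1})-\nabla f_j(\varphi_{k-1})\cdot\Delta_k&\text{if }j^*<i=k.\end{cases}$$
By Taylor's formula, $\|T_{jik}\|_\infty\le CA_{jik}$ with $A_{jik}:=2^{(2-s)j-\alpha i-\alpha k}$.

*Frames.* Consider a sum $\sum_\lambda c_\lambda b_\lambda$ of $N$ terms with $|c_\lambda|\le1$ and $\|b_\lambda\|_\infty\le A$, where at most $C$ of the $b_\lambda$ are nonzero at any point. For $l\le C$, partition $\mathscr X$ according to the $l$-th index $\lambda$ such that $b_\lambda(x)\ne0$, and set $w:=b_\lambda/A$ on that cell. Set $w:=0$ where there is no such index. This splits the sum into at most $C$ functions carried with amplitude $A$. Their frames have at most $N+1$ cells and depend only on $(b_\lambda)$.

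Let $M_1\ge M_2$ be the two largest of the three numbers $dj$, $pi$, $pk$. If $i<k$ and $pk>dj$, expand $T_{jik}$ linearly in the coefficients of $\Delta_k$. The resulting frames depend only on $f_j$ and $\Delta_0,\dots,\Delta_i$. In all other cases $M_2=pk$, and we expand $T_{jik}$ linearly in the coefficients of $f_j$. The frames then depend only on $\Delta_0,\dots,\Delta_k$.

The Taylor bound applies to each wavelet separately. So in both cases $T_{jik}$ is a sum of at most $C$ functions carried with amplitude $CA_{jik}$. Their frames have at most $C2^{M_1}$ cells and come from families of log-cardinality at most $C2^{M_2}\log n$.

*Exponents.* Set $t:=(j,\ \alpha i-j,\ \alpha(k-i))\in\mathbb R_+^3$. Then
$$\ell:=\log_2(1/A_{jik})=st_1+2t_2+t_3,\qquad(dj,pi,pk)=\big(dt_1,\ \beta(t_1+t_2),\ \beta(t_1+t_2+t_3)\big).$$
The function
$$H(t):=\max\Big\{\ell+\frac{M_1}2,\ M_1-\frac\ell q,\ \frac{qM_1+M_2}{q+1}\Big\}$$
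is a maximum of linear forms in $t$, because $q\ge1$. It is therefore subadditive and positively homogeneous. At the three basis vectors, its values are
$$sK_q\Big(\frac{d\vee\beta}s,\frac\beta s\Big)\le s\kappa,\qquad2K_q\Big(\frac\beta2,\frac\beta2\Big)\le2+\beta\le2\kappa,\qquad K_q(\beta,0)\le\kappa.$$
Hence $H(t)\le\kappa\ell$.

*Conclusion.* We sort the $O(\log^3n)$ terms by amplitude.

- Terms with $A_{jik}<\psi$ go into the error in (c).
- Terms with $\psi\le A_{jik}\le\sqrt\psi$ give the families $\mathbf A_\iota$, with $(\gamma_\iota,\delta_\iota):=(M_1/\ell,M_2/\ell)$. These satisfy $K_q(\gamma_\iota,\delta_\iota)\le\kappa$.
- Terms with $A_{jik}>\sqrt\psi$ add up to $g$, which is bounded by $2$ for large $n$. Each depends on at most $C2^{M_1}\le C2^{2(\kappa-1)\ell}\le Cn\psi$ coefficients. We let $\mathbf G$ be the set of all such sums $g$.

Proposition 6.1 applies with $L=C\log^4n$, and Lemma 7.3 gives $\Sigma\le C\log^3n$. □

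### 6.4 Proof of Proposition 4.2

*Construction.* A dyadic subcube of $[0,1]^p$ has *height* $j\in\{0,\dots,k\}$ if its side is $2^jh$. Cubes of height $0$ are called leaves. Let $\eta_j:=1/(4p(j+1)^2)$ and $\lambda_j:=2^{j\alpha/2}$.

For a cube $Q$ of height $j$ with center $x_Q$, let $Q^\circ$ be the concentric cube of side $(1-\eta_j)2^jh$. Let $\chi_Q$ be a smooth function supported in the interior of $Q$ and equal to $1$ on $Q^\circ$, with $\|\partial^\nu\chi_Q\|_\infty\le C(\eta_j2^jh)^{-|\nu|}$ for $|\nu|\le\underline\alpha+1$. Let $E$ be the set of points that lie in some $Q^\circ$ at every height. Its volume is at least $1-p\sum_j\eta_j\ge1/2$.

Take independent variables $\theta_Q$, uniform on $[-\pi,\pi]$, for the leaves, and $g_Q$, uniform on $[-\lambda_j,\lambda_j]^p$, for the cubes of height $j\ge1$. Define
$$\Phi(x):=\sum_{Q\text{ leaf}}\theta_Q\chi_Q(x)+\sum_{Q\text{ not a leaf}}\chi_Q(x)\,\frac{\langle g_Q,x-x_Q\rangle}h.$$
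By (2.1), the terms of height $j$ contribute at most
$$C\lambda_j2^j(\eta_j2^jh)^{-\alpha}=Ch^{-\alpha}\eta_j^{-\alpha}2^{-j(\alpha/2-1)}$$
to $\|\Phi\|_\alpha$. This is summable in $j$ since $\alpha>2$. On $E$, the leaf variable makes $\Phi(x)$ uniform modulo $2\pi$.

*Integration of the leaf variables.* We have $2\cos\Phi\cos\Phi'=\cos(\Phi-\Phi')+\cos(\Phi+\Phi')$, and $-\Phi'$ has the same law as $\Phi'$. By the Cauchy–Schwarz inequality, it suffices to bound
$$Z:=\mathbb E\exp\Big(th^{-p}\int_E\cos(\Phi-\Phi')\Big).$$
For a leaf $Q$, let $G_Q$ be the sum of $g_{Q'}-g'_{Q'}$ over its strict ancestors $Q'$. On $E\cap Q$,
$$(\Phi-\Phi')(x)=\vartheta_Q+\langle G_Q,x\rangle/h.$$
Given all the $g$'s and $g'$'s, the $\vartheta_Q$ are independent and uniform modulo $2\pi$. Let
$$F_Q(z):=h^{-p}\int_{E\cap Q}e^{\mathrm i\langle z,x\rangle/h}\,\mathrm dx.$$
Then $|F_Q|\le1$, and Plancherel's identity gives $\int_{\mathbb R^p}|F_Q|^2\le(2\pi)^p$. The leaf $Q$ contributes $t\,\mathrm{Re}\{e^{\mathrm i\vartheta_Q}F_Q(G_Q)\}$ to the exponent. Hoeffding's lemma therefore yields
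$$Z\le\mathbb E\prod_{Q\text{ leaf}}\exp\big(t^2|F_Q(G_Q)|^2\big).$$

*Recursion on the tree.* For a leaf, set $W_Q:=\exp(t^2|F_Q|^2)-1$. For any other cube, set
$$U_Q:=\prod_{Q'\text{ child of }Q}(1+W_{Q'})-1,\qquad W_Q(z):=\mathbb E\,U_Q(z+g_Q-g'_Q).$$
These are nonnegative functions on $\mathbb R^p$, and $Z\le1+W_{[0,1]^p}(0)$ by independence.

Let $u_j$ and $v_j$ be the largest values of $\int W_Q$ and $\|W_Q\|_\infty$ at height $j$. For $t\le1$, we have $u_0\le2(2\pi)^pt^2$ and $v_0\le2t^2$. At height $j\ge1$, we have $U_Q\le(1+v_{j-1})^{2^p}\sum_{Q'}W_{Q'}$ and $\int W_Q=\int U_Q$. Moreover, the density of $g_Q-g'_Q$ is at most $\lambda_j^{-p}$. Hence
$$u_j\le2^p\exp(2^pv_{j-1})\,u_{j-1},\qquad v_j\le\lambda_j^{-p}u_j.$$
If $2^p\sum_{i<j}v_i\le1$, it follows that
$$u_j\le e\,2^{pj}u_0,\qquad v_j\le e\,u_0\,2^{-pj(\alpha/2-1)}.$$
Since $\alpha>2$, these bounds on $v_j$, together with $v_0$, add up to at most $Ct^2$. Choose $t_0\le1$ such that $2^pCt_0^2\le1$. By induction, $2^p\sum_{j\le k}v_j\le1$. In particular, $Z\le1+v_k\le2$. □

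### 6.5 Proof of the lower bounds in Theorem 4.1

Let $D:=d/s$ and $B:=\beta/s$. Then $\kappa$ is the largest of
$$K_q(D,0),\qquad K_q(\beta,0),\qquad\frac{qD+B}{q+1},\qquad1+\frac B2,\qquad B,$$
and it suffices to treat a term that attains the maximum.

Each construction below provides random objects as in Lemma 7.4, with
$$\|m_\theta\|_\infty\le A,\qquad\|r_\theta\|_\infty\le a,\qquad\mathbb E\int r_\theta m_\theta\,\mathrm d\mu_\theta\ge2c_0aA,$$
for a constant $c_0>0$. We take $A\le c_0$, and either $a=1$ or $a=A/c_0$. Lemma 7.4 then gives
$$V_n^{(q)}\ge c_0aA-(\mathrm{KL}+2)/n.\tag{6.3}$$
The available values of $A$ form a geometric sequence. We write $A\approx x$ for the largest one not exceeding $x$, and $c'$ for a sufficiently small constant. All the rates considered are slower than $1/n$, so the term $2/n$ is negligible.

**Step 1: the terms $K_q(D,0)$ and $K_q(\beta,0)$.** For $q=1$, this step follows the pattern of the lower bounds of Rakhlin et al (2017).

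Let $(k,t)=(d,s)$ or $(p,\alpha)$, and let $\gamma:=k/t$. Use Lemma 7.5 with one block and one column, whose sign is $\sigma$. The rows $U$ are given by the dyadic cubes of side $\rho$ in the first $k$ coordinates. Let $\chi_U$ be a rescaled smooth bump in these coordinates, with values in $[0,1]$, supported in the cube and equal to $1$ on the concentric cube of half the side. Let $E$ be the set of points whose first $k$ coordinates lie in one of these smaller cubes. Set
$$m_\theta:=A\sigma\sum_U\xi_U\chi_U,\qquad A:=c\rho^t.$$
By (2.1), $m_\theta\in\mathscr L_s\circ\{\pi\}$ in the first case. In the second, $m_\theta=f\circ\varphi$ with $f(u)=u_1/3$ and $\varphi=(3m_\theta,0,\dots,0)\in\mathscr H_\alpha$. The number of rows is $N\asymp A^{-\gamma}$.

First use design 1 with $a=A/c_0$ and $A\approx c'n^{-1/(2+\gamma)}$. Then $\mathrm{KL}/n\le CnA^{4+\gamma}\le A^2/2$, so (6.3) gives the rate $n^{-1/(1+\gamma/2)}$.

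Next, if $\gamma-1/q>1$, use design $q$ with $a=1$ and $A\approx c'n^{-1/(\gamma-1/q)}$. Then $N\ge2n$ and $\mathrm{KL}/n\le C(nA^\gamma)^q\le c_0A/2$. So (6.3) gives the rate $n^{-1/(\gamma-1/q)}$. This also proves (ii).

**Step 2: the mixed term.** Suppose that $\kappa=(qD+B)/(q+1)$. Since $\kappa\ge B$, we have $B\le\kappa\le D$. Let $\varepsilon:=2^{-l}$ and $h:=2^{-\lfloor l/\alpha\rfloor}$, with $l$ large enough that $h\ge4\varepsilon$. Write $z:=\pi(x)$.

In Lemma 7.5, let the rows be given by the dyadic $\varepsilon$-cubes in $z$, with centers $z_U$. Let the blocks be given by the dyadic $h$-cubes in $z$. Let the columns be the dyadic $h$-cubes $Q$ of $[0,1]^p$. Let $\chi_Q$ be a bump as in Step 1, equal to $1$ on the concentric cube $Q^\circ$ of side $h/2$.

Let $e_1$ be the first basis vector of $\mathbb R^d$. Fix a smooth $\zeta:\mathbb R^d\to[-1,1]$, supported in $[-\frac14,\frac14]^d$ and equal to $\pm1$ on $\pm e_1/8+[-\frac1{32},\frac1{32}]^d$. Define
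$$\varphi(x):=c_1\Big\{z+\frac\varepsilon8\sum_Q\sigma_Q\chi_Q(x)\,e_1\Big\},\qquad f(u):=A\sum_U\xi_U\,\zeta\Big(\frac{u/c_1-z_U}\varepsilon\Big),$$
with $A:=c_2\varepsilon^s$. Since $\varepsilon\le h^\alpha$, (2.1) shows that $\varphi\in\mathscr H_\alpha$ and $f\in\mathscr L_s$ for suitably small constants $c_1,c_2$.

Let $E$ be the set of $x\in\bigcup Q^\circ$ for which $z$ is within sup-distance $\varepsilon/32$ of some $z_U$. It has volume $2^{-p}16^{-d}$. Within a row, it meets all columns of the block in the same volume. On $E\cap U\cap Q$, the function $m_\theta:=f\circ\varphi$ equals $A\xi_U\sigma_Q$. Finally,
$$N\asymp A^{-D},\qquad bJ\asymp A^{-B},\qquad b\asymp A^{-D/\alpha}.$$

Use design $q$ with $a=1$ and $A\approx c'n^{-1/\kappa}$. Then $N\ge2n$, and
$$\frac{\mathcal I}{bJ}\le Cn^{q+1}A^{qD+B}\le C(c')^{qD+B}.$$
For small $c'$, the second part of Lemma 7.5 gives $\mathrm{KL}\le b$. Since $\kappa\ge1+D/2>1+D/\alpha$, we have $b/n=o(A)$. So (6.3) gives the rate $n^{-1/\kappa}$.

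**Step 3: the terms $1+B/2$ and $B$.** Take $\Phi$ and $E$ from Proposition 4.2. For small $c_1,c_2$ and $A:=c_2h^{\alpha s}$,
$$\varphi:=(c_1h^\alpha\Phi,0,\dots,0)\in\mathscr H_\alpha,\qquad f(u):=A\cos\big(u_1/(c_1h^\alpha)\big)\in\mathscr L_s.$$
Let $m_\theta:=f\circ\varphi=A\cos\Phi$, let $r_\theta:=a\mathbf 1_E\cos\Phi$, and let $\mu_\theta$ be Lebesgue measure. Then $\mathbb E\int r_\theta m_\theta\ge aA/4$ and $h^p\asymp A^B$.

Given $\theta$, the likelihood ratio with respect to $\mathbf Q$ is $\prod_i(1+Y_ir_\theta(X_i))$. Hence, for an independent copy $\theta'$,
$$e^{\mathrm{KL}}\le\mathbb E_{\mathbf Q}\Big(\frac{\mathrm d\mathbf P}{\mathrm d\mathbf Q}\Big)^2=\mathbb E\exp\Big(3n\int r_\theta r_{\theta'}\Big)\le2,$$
as soon as $3na^2h^p\le t_0$. This condition holds for $a=A/c_0$ and $A\approx c'n^{-1/(2+B)}$, so (6.3) gives the rate $n^{-1/(1+B/2)}$. It also holds for $a=1$ and $A\approx c'n^{-1/B}$, which gives the rate $n^{-1/B}$ when $\kappa=B$. □

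## 7 Technical results

The first lemma is the classical bound for the progressive mixture rule (Catoni, 2004; Juditsky et al, 2008).

**Lemma 7.1.** *Let $g_j$ be finitely many $[-1,1]$-valued functions, with prior weights $p_j$ of sum $1$. For $0\le t\le n$, let $\bar g_t$ be their average with weights proportional to $p_j\exp(-\frac18\sum_{i\le t}(Y_i-g_j(X_i))^2)$. Under* (A1)*, the progressive mixture $\bar g:=\frac1{n+1}\sum_t\bar g_t$ satisfies*
$$\mathbb ER(\bar g)\le\min_j\Big\{R(g_j)+\frac{8\log(1/p_j)}{n+1}\Big\}.$$

**Proof** – Add an independent observation of index $n+1$, and let $Z_t$ be the sum of the unnormalized weights. The map $x\mapsto e^{-x^2/8}$ is concave on $[-2,2]$, so
$$(Y_{t+1}-\bar g_t(X_{t+1}))^2\le8\log(Z_t/Z_{t+1}).$$
Sum over $t$ and bound $Z_{n+1}$ from below by its $j$-th term. Then take expectations and use the convexity of $R$. □

**Lemma 7.2.** *Suppose* (A1) *holds. Let $|g|\le2$, let $(\Pi,w)$ be a frame with at most $N$ cells, and let $\hat h$ be given by* (3.1)*. Set $\nu_U:=\mathbb E\hat\nu_U$ and $a:=\sum_U|\nu_U|$. There is a nonrandom $\lambda\in\{0,1/n,\dots,1\}$ such that*
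$$\mathbb ER(g+\lambda\hat h)\le R(g)-\Gamma(a,N)+\frac{18}n,\qquad\Gamma(a,N):=c\min\Big\{a^2,\ \frac{a^4}{N/n+(N/n)^q}\Big\},$$
*where $c$ is an absolute constant.*

**Proof** – Discard the null cells and write $\mu_U:=\mu(U)$. Let $\tilde\mu_U:=\mu_U$ if $q=1$, and $\tilde\mu_U:=\mu_U+1/n$ if $q=2$. We claim that
$$\mathbb E\omega_U\ge1/\tilde\mu_U,\qquad\mathbb E\omega_U^2\le8/\tilde\mu_U^2.$$
This is clear for $q=1$. For $q=2$, the first bound is Jensen's inequality. The second follows from $\mathbb E\omega_U^2\le\min\{n^2,2/\mu_U^2\}$, which uses the binomial bound $\mathbb E[1/((n_U+1)(n_U+2))]\le1/(n\mu_U)^2$.

Let $S:=\sum_U\nu_U^2/\tilde\mu_U$ and $v:=n^{-1}\sum_U\mu_U^2/\tilde\mu_U^2$. Since $|\nu_U|\le3\mu_U$, we have $S\le9$. Also $\mathbb E\hat\nu_U^2\le\nu_U^2+9\mu_U/n$, and $\hat\nu_U$ is independent of $\omega_U$. Therefore
$$R(g)-\mathbb ER(g+\lambda\hat h)\ge2\lambda\sum_U\nu_U^2\,\mathbb E\omega_U-\lambda^2\sum_U\mu_U\,\mathbb E\omega_U^2\,\mathbb E\hat\nu_U^2\ge2\lambda S-8\lambda^2(S+9v).$$
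The maximum of the right-hand side is $S^2/(8(S+9v))$, attained in $[0,1]$. Rounding the maximizer down to the grid loses at most $2S/n\le18/n$.

By the Cauchy–Schwarz inequality, $S\ge a^2/\sum_U\tilde\mu_U$. If $q=1$ or $N\le n$, then $S\ge a^2/2$ and $v\le N/n$, so the maximum is at least $c\min\{a^2,a^4n/N\}$. If $q=2$ and $N>n$, then $S\ge a^2n/(2N)$. In that case $v\le1$, because $\mu_U^2/\tilde\mu_U^2\le n\mu_U$. The maximum is then at least $ca^4(n/N)^2$. □

**Lemma 7.3.** *Let $\gamma\ge\delta\ge0$, $\kappa\ge K_q(\gamma,\delta)$ and $\psi=n^{-1/\kappa}$. Then $e(A;\gamma,\delta)\le6\psi$ for all $A\in[\psi,\sqrt\psi]$. If $(q,\gamma,\delta)$ is not critical, the sum of $e(A;\gamma,\delta)$ over the powers of $2$ in this interval is at most $C\psi$, where $C$ depends only on $\gamma,\delta,\kappa$.*

**Proof** – Write $z=A^{-\gamma}/n$ and $y:=A^{-\delta}/n$. The function $e$ is at most the sum of the six terms
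$$A\psi^{1/2},\qquad Ay^{1/2},\qquad A(\psi z^i)^{1/4},\qquad A(yz^i)^{1/4}\qquad(i=1\text{ and }i=q).$$
Each is a multiple of a power of $A$, so it suffices to bound it by $\psi$ at the two endpoints. At $A=\sqrt\psi$, we have $y\le z\le\psi$, because $\kappa\ge1+\gamma/2$. At $A=\psi$, the required inequalities are
$$\kappa\ge\delta,\qquad\kappa\ge\gamma-1/i,\qquad(i+1)\kappa\ge i\gamma+\delta.$$
They follow from (2.2), since $\delta\le\gamma$ and $i\le q$.

A term that depends on $A$ sums geometrically. It remains to check that, outside the critical cases, a term that does not depend on $A$ is at most $\psi^{1+c}$.

- If $i=2$, its value at $A=\sqrt\psi$ is at most $\psi^{5/4}$.
- The term $Ay^{1/2}$ is constant if $\delta=2$, and $A(yz)^{1/4}$ is constant if $\gamma+\delta=4$. Each then equals $\psi^{\kappa/2}$, and $\kappa>2$ unless $\gamma=\delta=2$.
- The term $A(\psi z)^{1/4}$ is constant if $\gamma=4$. It then equals $\psi^{(1+\kappa)/4}$, and $\kappa>3$ unless $q=1$ and $\delta\le2$. □

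For the next lemma, a random parameter $\theta$ determines three objects:

- a measure $\mu_\theta$ on $[0,1]^p$ of total mass $T_\theta\ge1$, with $\mathbb ET_\theta\le2$;
- a function $r_\theta$ with values in $[-1,1]$;
- a function $m_\theta\in\mathscr M$ with $\|m_\theta\|_\infty\le A$.

Given $\theta$, draw a Poisson process of intensity $3n\mu_\theta$, and give each point $x$ an independent label in $\{-1,1\}$ with mean $r_\theta(x)$. Let $\mathbf P$ be the unconditional law of the labeled process. Let $\mathbf Q$ be the law obtained when the labels are replaced by independent fair signs, and let $\mathrm{KL}:=\mathbb E_{\mathbf P}\log(\mathrm d\mathbf P/\mathrm d\mathbf Q)$.

**Lemma 7.4.** *Whenever the right-hand side is positive,*
$$V_n^{(2)}(\mathscr M)\ge\mathbb E\int r_\theta m_\theta\,\mathrm d\mu_\theta-A^2-\frac{\mathrm{KL}+2}n.$$
*If $\mu_\theta$ is always Lebesgue measure, the same bound holds for $V_n^{(1)}(\mathscr M)$.*

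**Proof** – Let $P_\theta$ be the distribution with design $\mu_\theta/T_\theta$ and labels as above, and let $R_\theta$ be its risk. Take any estimate $\hat r$, truncated to $[-1,1]$, and let $G_\theta:=1-\mathbb E_\theta R_\theta(\hat r)\le1$.

Thin the Poisson process into a training part of intensity $2n\mu_\theta$ and a validation part of intensity $n\mu_\theta$. Let $\tilde r$ be the result of applying $\hat r$ to $n$ training points chosen at random, with $\tilde r:=0$ if there are fewer than $n$. Since $T_\theta\ge1$, Chebyshev's inequality bounds the probability of that event by $2/n$. Define
$$\Lambda:=\sum_{\text{validation}}\big\{Y_i\tilde r(X_i)-\tilde r(X_i)^2/2\big\}.$$
The inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb E_{\mathbf Q}e^\Lambda\le1$. By the Donsker–Varadhan inequality,
$$\mathrm{KL}\ge\mathbb E_{\mathbf P}\Lambda=\frac n2\,\mathbb E\big[T_\theta(1-R_\theta(\tilde r))\big]\ge\frac n2\,\mathbb E\big[T_\theta(G_\theta-2/n)\big].$$
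Thus $\mathbb E[T_\theta G_\theta]\le2(\mathrm{KL}+2)/n$. If $V$ is the worst-case regret of $\hat r$, then for every $\theta$
$$T_\theta V\ge\int(2r_\theta m_\theta-m_\theta^2)\,\mathrm d\mu_\theta-T_\theta G_\theta.$$
Take expectations and use $\mathbb ET_\theta\le2$. When the design is fixed, the argument also applies to estimates that know it. □

The last lemma uses the second moment method (see Ingster and Suslina, 2003). Divide $[0,1]^p$ into $N$ *rows* of equal volume, grouped into $b$ *blocks* of $N/b$ rows. Divide each block also into $J$ *columns*. Let $E$ be a set such that, for each row $U$, the volume of $E\cap U\cap Q$ is the same for all columns $Q$ of its block. Attach independent fair signs $\xi_U$ to the rows and $\sigma_Q$ to the columns. We consider two designs.

- *Design 1.* All rows are *light*, and $0<a\le1$.
- *Design 2.* Here $N\ge2n$ and $a=1$. Independently, each row is *heavy* with probability $\tau:=n/N$, and light otherwise.

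On a light row $U$, the measure $\mu_\theta$ has density $1$, and $r_\theta:=a\xi_U\sigma_Q\mathbf 1_E$ on $U\cap Q$. On a heavy row, $\mu_\theta$ has density $1/\tau$ and $r_\theta:=0$. In both designs, $T_\theta\ge1$, $\mathbb ET_\theta\le2$, and each row is light with probability at least $1/2$.

**Lemma 7.5.** *For design $q$, let $\mathcal I:=a^4n(n/N)^q$. There is an absolute constant $C_0$ such that $\mathrm{KL}\le C_0\mathcal I$. If $4C_0\mathcal I\le bJ$, then also $\mathrm{KL}\le b$.*

**Proof** – The rows are independent under $\mathbf Q$, and they are independent under $\mathbf P$ given $\sigma$. Within a row, the points are uniform whatever its type. Let $\varpi_k$ be the conditional probability that a row is light given that it contains $k$ points, and write $\sigma(x):=\sigma_Q$ for $x\in Q$. Given $\sigma$, the likelihood ratio of a row $U$ with $k$ points is
$$L_{U,\sigma}=1-\varpi_k+\varpi_k\,\mathbb E_\xi\prod_{i=1}^k\big(1+a\xi Y_i\sigma(X_i)\mathbf 1_E(X_i)\big).$$
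For a second sign vector $\sigma'$, let $t:=a^2N\int_{U\cap E}\sigma\sigma'$. Then
$$\mathbb E_{\mathbf Q}[L_{U,\sigma}L_{U,\sigma'}\mid k]=1+\varpi_k^2\,d_k,\qquad d_k:=\frac{(1+t)^k+(1-t)^k}2-1.$$
Note that $d_k\ge0$ and $d_0=d_1=0$. By the assumption on $E$, $|t|\le a^2|\bar\sigma|$, where $\bar\sigma$ is the mean of $\sigma_Q\sigma'_Q$ over the columns of the block.

Let $p_k$ be the Poisson probabilities of mean $3n/N$, so that $\sum_kp_kd_k=\cosh(3nt/N)-1$. In design 1, this gives
$$\mathbb E_{\mathbf Q}L_{U,\sigma}L_{U,\sigma'}=\cosh(3nt/N).$$
In design 2, the number of points in a heavy row is Poisson with mean $3$. Bayes' formula gives $\varpi_k\le e^3\tau^{k-1}\le e^3\tau$ for $k\ge2$. Hence
$$\mathbb E_{\mathbf Q}L_{U,\sigma}L_{U,\sigma'}-1=\sum_k(1-\tau)p_k\varpi_kd_k\le e^3\tau\{\cosh(3\tau t)-1\}\le C\tau^3t^2.$$
In both designs, therefore, $\mathbb E_{\mathbf Q}L_{U,\sigma}L_{U,\sigma'}\le\exp(C_0\mathcal I\bar\sigma^2/N)$. Multiplying over the rows and averaging over independent $\sigma,\sigma'$, we obtain
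$$e^{\mathrm{KL}}\le\mathbb E_{\mathbf Q}\Big(\frac{\mathrm d\mathbf P}{\mathrm d\mathbf Q}\Big)^2\le\Big(\mathbb E\exp\big(C_0\mathcal I\bar\sigma^2/b\big)\Big)^b.$$
The first claim follows from $|\bar\sigma|\le1$. For the second, $\bar\sigma$ is a mean of $J$ independent fair signs, so that $\mathbb E\exp(J\bar\sigma^2/4)\le\sqrt2$. □
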